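# Honest and adaptive confidence surfaces beyond the diffraction limit from recordings of diffusing fluorophores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence surfaces for a deconvolved microscope image need a bound on the bias, and Poisson images cannot supply one. We show that a recording can, if the dye diffuses. We consider a known number of molecules, of known brightness and diffusivity, which diffuse independently on a two-dimensional torus. Their equilibrium density f lies between known positive constants. Photons are recorded with their arrival times during a period T, through a known point-spread function that need only transmit the lowest frequencies.

We construct confidence surfaces that have finite-sample coverage on a Hölder ball of arbitrarily small exponent. Their width is O((log log T/log T)^s) whenever f is s-smooth, simultaneously for all s > 1. In L² the same rate is attained for all s > 0, and coverage needs no regularity of f at all. For band-limited optics the rate is optimal, even for estimation with known s.

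If log f is a trigonometric polynomial resolved by the optics, every change of L²-size at least a constant times T^{-1/4} is detected, however fine its spatial scale. This order is also optimal.

Key words: adaptation, confidence bands, deconvolution, diffraction limit, diffusion, fluorescence microscopy

## 1 Introduction

In live cell microscopy one wants to know where a specimen has changed between two recordings. The usual model for the photons of a recording is

$$Y\sim\text{Poisson process with intensity proportional to } f*\psi, \tag{1}$$

where f is the density of the dye and ψ is the point-spread function (PSF). Bissantz, Bissantz and Proksch (preprint) construct uniform confidence surfaces for f in a pixelated version of (1) and use them to mark regions of significant change. Their theory requires a polynomially decaying Fourier transform of ψ. It also requires a regularization parameter that undersmooths relative to the unknown smoothness of f.

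Neither kind of restriction can simply be dropped in model (1). A real objective transmits no frequency above a cut-off. Even with perfect optics, a confidence band that is valid over a Hölder class cannot become narrower in order at smoother functions (Low (1997)). Confidence balls in L² adapt only over a limited range (Li (1989), Robins and van der Vaart (2006), Bull and Nickl (2013)). The reason is that independent observations give no upper confidence bound for the roughness of a density (Donoho (1988)). Existing methods therefore exclude some functions, for instance by self-similarity (Giné and Nickl (2010)), or infer local averages (Proksch et al. (2018)). Statistical theory below the diffraction limit has mostly concerned point sources (Kulaitis et al. (2021), Hundrieser et al. (2025)).

Model (1) omits a feature of living cells: the dye moves. We let each molecule follow the reversible diffusion with generator

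$$L_fu=f^{-1}\operatorname{div}(f\nabla u). \tag{2}$$

The mean image is still f∗ψ. But structure of any scale obstructs the molecules, and this slows the fluctuations of the image even at its lowest spatial frequency. We show that the effect yields a two-sided estimate of the part of f that has not been reconstructed.

On this basis we obtain confidence surfaces that are honest over a Hölder ball of any prescribed exponent and adapt to every smoothness s > 1 (Theorem 1). No function is removed from the ball. In L² we obtain confidence sets that are honest over all measurable densities between two known positive constants and adapt to every s > 0 (Theorem 2). For band-limited optics we prove matching lower bounds (Theorem 3).

The physical ideas have a long history. Intensity fluctuations are used to measure diffusion (Magde et al. (1972)), and diffusion is used to probe unresolved structure (Mitra et al. (1992), Wawrezinieck et al. (2005)). Higher-order correlations sharpen images of blinking labels (Dertinger et al. (2009)) and of diffusing labels (Kisley et al. (2015)). Gobet et al. (2004) and Nickl (2024) estimate diffusions from exactly observed positions. Our energy inequalities are related to the size estimates of Kang et al. (1997), and one lower bound uses the effective diffusivity of Lifson and Jackson (1962). We know of no earlier minimax rates or honest confidence sets for the blurred photon stream studied here.

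Section 2 contains the model, the confidence sets and the main results. Section 3 discusses their scope. Auxiliary results are stated in Section 4, and Section 5 contains all proofs.

## 2 Statistical modeling and mathematical preliminaries

The field of view is $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$, with Lebesgue measure normalized to mass one. For a known Λ > 1, a *specimen* is an element of

$$\mathcal S=\Big\{f \text{ measurable}:\ \int f=1,\ \Lambda^{-1}\le f\le\Lambda\Big\}.$$

Put $\langle u,v\rangle_f=\int u\bar vf$ and $\mathcal E_f(u,v)=\int\nabla u\cdot\nabla\bar v\,f$. The Dirichlet form $\mathcal E_f$ on $H^1$ defines the self-adjoint operator (2), the semigroup $P_t=e^{tL_f}$ and a diffusion with invariant density f (Fukushima et al. (2011)). The unit of time is chosen so that the molecular diffusivity is one.

There are n independent stationary copies of this diffusion. Each emits photons at the times of an independent Poisson process of rate b. A photon emitted at x is recorded at x plus an independent error with density ψ. We observe the times and recorded positions

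$$(t_i,Y_i),\qquad 0\le t_i<T, \tag{3}$$

but not which molecule emitted which photon. The law of (3) is denoted by $\mathbb P_f$. Throughout, T ≥ 16 is an integer and

$$h_T=\frac{\log\log T}{\log T}.$$

For $k\in\mathbb Z^2$ let $e_k(x)=e^{ik\cdot x}$ and $\mathcal Fu(k)=\int ue_{-k}$. We abbreviate $w_j(x)=e^{ix_j}$ for j = 1, 2. A trigonometric polynomial has degree at most N if its frequencies satisfy |k| ≤ N, and $\Pi_N$ is the projection onto these polynomials. A *dyadic* number is one of 1, 2, 4, ….

We write ‖·‖ for the L²-norm and $\|u\|_{H^s}^2=\sum_k(1+|k|^2)^s|\mathcal Fu(k)|^2$. The Hölder norm is $\|\cdot\|_{C^s}$. The roughness of u at scale 1/N is measured by

$$\Omega_N(u)=\sum_k\min\{|k|^2/N^2,1\}\,|\mathcal Fu(k)|^2\ \ge\ \|u-\Pi_Nu\|^2 .$$

The constants in c, C, ≲ and ≍ may depend on the parameters of the model, the level α and the parameters of the smoothness classes. They never depend on T or on the specimen.

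### 2.1 Estimation

If $\mathcal F\psi(k)\neq0$, put $W_k=e_k/\mathcal F\psi(-k)$. A photon emitted at x then satisfies $\mathbb EW_k(Y)=e_k(x)$. We use three kinds of statistics.

*Single photons.* The spectral cut-off estimator is

$$\hat f_N=\sum_{|k|\le N}\hat m_{-k}e_k,\qquad \hat m_k=\frac1{nbT}\sum_iW_k(Y_i).$$

*Pairs of photons.* For λ ≥ 1 we estimate $G_\lambda(k,k';f)=\langle(\lambda-L_f)^{-1}e_k,e_{k'}\rangle_f$ by

$$\hat G_\lambda(k,k')=\frac1{nb^2T}\sum_{t_i<t_j}e^{-\lambda(t_j-t_i)}W_k(Y_j)W_{-k'}(Y_i)-\frac{n-1}{\lambda}[\hat m_k][\hat m_{-k'}],$$

where [·] is the projection onto the closed unit disc. The central functional is

$$E_N(f)=2-2N^2+N^4\sum_{k\in\{(1,0),(0,1)\}}G_{N^2}(k,k;f). \tag{4}$$

Its estimator $\hat E_N$ uses $\operatorname{Re}\hat G$ in place of G. Although (4) involves only the lowest frequencies, Lemma 2 shows that it is comparable to $\Omega_N(f)$, up to an additive $O(N^{-2})$, for every specimen.

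*Coincidences.* Let 1/δ be dyadic and t ∈ {δ, 2δ, …, 1}. Put $I_1=[0,\delta)$ and $I_2=[t,t+\delta)$. Consider the polynomial

$$Z(\zeta)=\prod_{l=1}^2\ \prod_{t_i\in I_l}\Big(1+\frac1{b\delta}\sum_{|k|=1}\zeta_{l,k}W_k(Y_i)\Big),\qquad\zeta\in\mathbb C^8. \tag{5}$$

For $p\in\mathbb N_0^8\setminus\{0\}$, let $S_{p,\delta,t}(f)$ be the expected coefficient of $\zeta^p$. Let $\hat S_{p,\delta,t}$ be the average of this coefficient over the time shifts 0, 1, …, T−2 of the two windows. We write |p| for the total degree.

### 2.2 Assumptions

**Assumption 1.** The specimen belongs to $\mathcal S$. The quantities n, b, Λ, ψ and the molecular diffusivity are known and do not depend on T.

**Assumption 2.** There is an integer K ≥ 1 such that $\mathcal F\psi(k)\ne0$ for |k| ≤ K.

We call f *resolved* if log f is a trigonometric polynomial of degree at most K−1. The next assumption is used only where it is mentioned.

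**Assumption 3.** The PSF is bounded, and $|\mathcal F\psi(k)|\ge c(1+|k|)^{-\beta}$ for some β > 0 and all k.

**Remark 1.** Assumption 2 holds for periodized Gaussian PSFs. It holds for the Airy pattern as soon as the field of view exceeds the diffraction limit. The Laplace PSF used by Bissantz, Bissantz and Proksch satisfies Assumption 3 with β = 3.

### 2.3 Construction of the confidence sets

Put $B_0=4+4b^{-1}\max_{|k|=1}\|W_k\|_\infty$ and $\omega_N=1+\min\{\log_2N,\ |\log_2(NT^{-1/10})|\}$. Let $\mathcal C_T$ be the set of all $f\in\mathcal S$ that satisfy

- **(C1)** $|\hat S_{p,\delta,t}-S_{p,\delta,t}(f)|\le z(B_0/\delta)^{2|p|}T^{-1/2}$ for all p, δ, t;
- **(C2)** $|\hat E_N-E_N(f)|\le z\,\omega_NN^3T^{-1/2}$ for all dyadic N;
- **(C3)** $|\hat G_1(k,k')-G_1(k,k';f)|\le zT^{-1/2}$ for |k|, |k′| ≤ K;
- **(C4)** $\|\hat f_N-\Pi_Nf\|\le zN^{\beta+1}T^{-1/2}$ for all dyadic N.

Condition (C4) is imposed only under Assumption 3. The constant z is chosen in Lemma 1. It depends on the level α ∈ (0,1) and on the known parameters of the model, but on no smoothness class.

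For the surfaces, fix $s_0\in(0,1]$ and $R_0>0$ and let

$$\mathcal H=\{f\in\mathcal S:\ |f(x)-f(y)|\le R_0|x-y|^{s_0}\text{ for all }x,y\}.$$

Define $f^-(x)$ and $f^+(x)$ as the infimum and supremum of f(x) over $f\in\mathcal C_T\cap\mathcal H$. Both are set to 1 if this set is empty.

### 2.4 Theoretical results

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every T and every $f\in\mathcal H$, the event $\{f\in\mathcal C_T\}$ has probability at least 1−α. On this event $f^-\le f\le f^+$ everywhere. If moreover $\|f\|_{C^s}\le R$ for some s > 1, then on the same event*

$$\sup_{x\in\mathbb T}\big(f^+(x)-f^-(x)\big)\le C\,h_T^{\,s}.$$

The surfaces do not depend on s or R, and $s_0$ affects only the constant in the bound. In L² the class $\mathcal H$ is not needed.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every T and every $f\in\mathcal S$ we have $\mathbb P_f(f\in\mathcal C_T)\ge1-\alpha$. On this event the L²-diameter of $\mathcal C_T$ satisfies the following bounds.*

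*(i) It is at most $C\big(h_T+\Omega_{1/h_T}(f)^{1/2}\big)$, which tends to zero for every specimen.*

*(ii) If $\|f\|_{H^s}\le R$ for some s > 0, it is at most $Ch_T^s$.*

*(iii) If f is resolved, it is at most $CT^{-1/4}$.*

*(iv) Let Assumption 3 hold and $\|f\|_{H^s}\le R$. If 0 < s ≤ 1, assume also that β ≥ 3. Then the diameter is at most*

$$C\begin{cases}T^{-s/(2s+2\beta+2)},& s<\beta+1,\\ (T/\log T)^{-1/4},& s=\beta+1,\\ T^{-1/4},& s>\beta+1.\end{cases}$$

The first rate in (iv) is the usual rate of planar deconvolution with known smoothness (cf. Antoniadis and Bigot (2006)). For the Laplace PSF it is attained for all 0 < s < 4, a range that includes specimens with edges.

We now turn to lower bounds. TV denotes the total variation distance.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) Suppose that $\mathcal F\psi(k)=0$ for $|k|>K^*$. Let s > 0 and R > 1. There are specimens $f_\pm$, depending on T, with $H^s$-norm and $C^s$-norm at most R, such that*

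$$\|f_+-f_-\|\ge c\,h_T^s\qquad\text{and}\qquad \mathrm{TV}(\mathbb P_{f_+},\mathbb P_{f_-})\to0\quad (T\to\infty).$$

*If s > 1, they belong to $\mathcal H$ for large T.*

*(ii) For every ψ and ε > 0 there is c > 0 such that, for every T, some $f\in\mathcal S$ satisfies $\|f-1\|\ge cT^{-1/4}$ and $\mathrm{TV}(\mathbb P_f,\mathbb P_1)\le\varepsilon$.*

*(iii) Consider instead model (1), with intensity $nbT(f*\psi)$. There is $a_0>0$, depending only on Λ, such that for all ψ, T and ε > 0 some $f\in\mathcal S$ with $\|f-1\|\ge a_0$ has a law within ε, in total variation, of that of the uniform specimen.*

A confidence set with coverage 1−α at two specimens contains both with probability at least 1−2α−TV. Hence, for α < 1/2 and band-limited optics, the rates in Theorem 1 and Theorem 2(ii) are optimal. No estimator improves on them, even if s and R are known.

The uniform specimen is smooth and resolved, so the rate $T^{-1/4}$ in Theorem 2 is optimal too. Part (iii) shows that in model (1) no confidence set that is honest over $\mathcal S$ shrinks at the uniform specimen, whatever the optics.

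### 2.5 Regions of significant change

Consider two independent recordings of length T with specimens $f_0$ and $f_1$. Denote the confidence sets by $\mathcal C_T^0,\mathcal C_T^1$ and the surfaces by $f_0^\pm,f_1^\pm$.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) Mark x as a point of increase if $f_1^-(x)>f_0^+(x)$, and as a point of decrease if $f_1^+(x)<f_0^-(x)$. Let $f_0,f_1\in\mathcal H$. With probability at least 1−2α all marks are correct. If both specimens have $C^s$-norm at most R, where s > 1, then on the same event every x with $|f_1(x)-f_0(x)|>Ch_T^s$ is marked.*

*(ii) The test that rejects $f_0=f_1$ when $\mathcal C_T^0\cap\mathcal C_T^1=\emptyset$ has level 2α over $\mathcal S$. Suppose that $f_0$ is resolved, or that Assumption 3 holds and $\|f_0\|_{H^s}\le R$ with s > β+1. Then the power is at least 1−2α against every $f_1\in\mathcal S$ with $\|f_1-f_0\|>CT^{-1/4}$.*

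The change in (ii) may lie entirely above the cut-off frequency, and arbitrarily far above it. By Theorem 3(ii) the order $T^{-1/4}$ cannot be improved.

## 3 Discussion

The results separate two notions of resolution for a band-limited microscope. Structure can be located uniformly down to the scale log log T/log T and no further. Its appearance in a resolved specimen can be detected at a polynomial rate at every scale.

Several limitations should be noted.

- The diffusivity must be calibrated for Theorem 2. The proof of Theorem 3(ii) shows that very fine structure imitates a smaller diffusivity.
- The specimen is constant during each recording, and the constants depend on the number of molecules.
- The confidence sets are defined by inverting tests. We give no efficient algorithm for computing them.
- We do not know whether surfaces can adapt to s ≤ 1, or whether the rates for s ≤ β+1 in Theorem 2(iv) are optimal in model (3).

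## 4 Auxiliary results

Assumptions 1 and 2 are in force in Lemmas 1, 3 and 5. Two specimens are called *T-close* if, for each functional in (C1)–(C4), their values differ by at most four times the tolerance given there. Any two elements of $\mathcal C_T$ are T-close.

We write $\mu_u$ for the spectral measure of u with respect to $-L_f$. For a second specimen $f_0$ we abbreviate $L_0=L_{f_0}$ and $P^0_t=e^{tL_0}$. For $\ell\in H^{-1}$ put

$$\|\ell\|_{*,N}^2=\sum_k\frac{|\mathcal F\ell(k)|^2}{N^2+|k|^2}.$$

**Lemma 1.** *There is a constant z such that $\mathbb P_f(f\in\mathcal C_T)\ge1-\alpha$ for all T and all $f\in\mathcal S$.*

**Lemma 2.** *Let $f\in\mathcal S$ and N ≥ 1.*

*(i) For $u\in L^2$ and $t=N^{-2}$ we have $\langle(1-P_t)u,u\rangle_f\asymp\Omega_N(u)$.*

*(ii) For $\ell\in H^{-1}$, the quantity*

$$\sup_{v\in H^1}\big\{2\operatorname{Re}\langle\ell,v\rangle-N^2\|v\|_f^2-\mathcal E_f(v,v)\big\} \tag{6}$$

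*lies between $\Lambda^{-1}\|\ell\|_{*,N}^2$ and $\Lambda\|\ell\|_{*,N}^2$. If $\ell=-\operatorname{div}(f\nabla u)$ with $u\in H^1$, it equals $\int\theta^2(N^2+\theta)^{-1}\mu_u(d\theta)$. The sum of these values for $u=w_1,w_2$ is $E_N(f)$.*

*(iii) For real $d\in L^2$ we have $\sum_j\|\operatorname{div}(d\nabla w_j)\|_{*,N}^2\ge\Omega_N(d)/3$. Moreover,*

$$(3\Lambda)^{-1}\Omega_N(f)\le E_N(f)\le4\Lambda\big(\Omega_N(f)+\Lambda N^{-2}\big).$$

*(iv) If 0 < r ≤ 1 and $\|u(\cdot+y)-u\|\le A|y|^r$ for all y, then $\Omega_N(u)\lesssim A^2N^{-2r}$.*

**Lemma 3.** *For each integer q ≥ 1 there are dyadic numbers $N=N_T\asymp1/h_T$, with constants depending on q, that have the following property for all large T. If f and $f_0$ are T-close, then*

$$\big|\langle P_tu,v\rangle_f-\langle P^0_tu,v\rangle_{f_0}\big|\le N^{-q}\|u\|\,\|v\| \tag{7}$$

*for all t ∈ [0,1] and all trigonometric polynomials u, v of degree at most 2N.*

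**Lemma 4.** *Let s > 1 and R > 0. There is a dyadic $N_0$, depending only on s, R and Λ, such that for all $f,f_0\in\mathcal S$ with $\|f_0\|_{H^s}\le R$,*

$$\|f-f_0\|^2\lesssim|E_{N_0}(f)-E_{N_0}(f_0)|+\|f-f_0\|_{H^{-s}}.$$

**Lemma 5.** *If $f,f_0\in\mathcal S$ and $f_0$ is resolved, then*

$$\|f-f_0\|^2\lesssim\max_{|k|,|k'|\le K}|G_1(k,k';f)-G_1(k,k';f_0)|.$$

**Lemma 6.** *There is $t_0$, depending only on Λ, such that $Q_tu=2P_tu-\int uf$ is a Markov operator with invariant density f for all $t\ge t_0$ and $f\in\mathcal S$.*

## References

Antoniadis, A. and Bigot, J. (2006). Poisson inverse problems. *Ann. Statist.*, 34:2132–2158.

Bissantz, K., Bissantz, N., and Proksch, K. (preprint). Monitoring of significant changes over time in fluorescence microscopy imaging of living cells.

Bull, A. D. and Nickl, R. (2013). Adaptive confidence sets in L². *Probab. Theory Relat. Fields*, 156:889–919.

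Carlen, E. A., Kusuoka, S., and Stroock, D. W. (1987). Upper bounds for symmetric Markov transition functions. *Ann. Inst. H. Poincaré Probab. Statist.*, 23:245–287.

Dertinger, T., Colyer, R., Iyer, G., Weiss, S., and Enderlein, J. (2009). Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). *Proc. Natl. Acad. Sci. USA*, 106:22287–22292.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, 16:1390–1420.

Fukushima, M., Oshima, Y., and Takeda, M. (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd edition. De Gruyter, Berlin.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.*, 38:1122–1170.

Gobet, E., Hoffmann, M., and Reiß, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 32:2223–2253.

Hundrieser, S., Manole, T., Litskevich, D., and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

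Kang, H., Seo, J. K., and Sheen, D. (1997). The inverse conductivity problem with one measurement: stability and estimation of size. *SIAM J. Math. Anal.*, 28:1389–1405.

Kisley, L. et al. (2015). Characterization of porous materials by fluorescence correlation spectroscopy super-resolution optical fluctuation imaging. *ACS Nano*, 9:9158–9166.

Kulaitis, G., Munk, A., and Werner, F. (2021). What is resolution? A statistical minimax testing perspective on superresolution microscopy. *Ann. Statist.*, 49:2292–2312.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.*, 17:1001–1008.

Lifson, S. and Jackson, J. L. (1962). On the self-diffusion of ions in a polyelectrolyte solution. *J. Chem. Phys.*, 36:2410–2414.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.*, 25:2547–2554.

Magde, D., Elson, E., and Webb, W. W. (1972). Thermodynamic fluctuations in a reacting system: measurement by fluorescence correlation spectroscopy. *Phys. Rev. Lett.*, 29:705–708.

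Mitra, P. P., Sen, P. N., Schwartz, L. M., and Le Doussal, P. (1992). Diffusion propagator as a probe of the structure of porous media. *Phys. Rev. Lett.*, 68:3555–3558.

Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*, 52:519–549.

Proksch, K., Werner, F., and Munk, A. (2018). Multiscale scanning in inverse problems. *Ann. Statist.*, 46:3569–3602.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*, 34:229–253.

Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter, Berlin.

Wawrezinieck, L., Rigneault, H., Marguet, D., and Lenne, P.-F. (2005). Fluorescence correlation spectroscopy diffusion laws to probe the submicron cell membrane organization. *Biophys. J.*, 89:4029–4042.

## 5 Proofs

### 5.1 Proofs of the main results

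All coverage statements follow from Lemma 1. Specimens are bounded by Λ, so it suffices to prove the bounds on width and diameter for large T. In these proofs the true specimen is called $f_0$.

**Proof of Theorem 1**

Let $\|f_0\|_{C^s}\le R$, and let $f\in\mathcal H$ be T-close to $f_0$. We show that $\|f-f_0\|_\infty\lesssim h_T^s$.

Fix 0 < r < min{s−1, 1}, and put γ = r/2 and p = 2/(1−γ). Define the following powers of N:

$$\eta=N^{-s/s_0},\qquad\varepsilon=\eta^2N^{-s},\qquad\tau=N^{-A}.$$

Choose first A and then an integer q, both independent of N, so large that

$$\tau^{s_0}\le\varepsilon^2,\qquad(N^2\tau)^r\le\varepsilon^2,\qquad\tau^{-2}N^{-q}\le\varepsilon^2. \tag{8}$$

Finally take $N=N_T$ from Lemma 3 for this q.

*Step 1 of the proof of Theorem 1: Localized test functions.*

For $x_0\in\mathbb T$ and j = 1, 2, let

$$u_j(x)=\Big(\sum_{|k|\le N}k_j^2\Big)^{-1}\sum_{|k|\le N}k_j\sin\big(k\cdot(x-x_0)\big).$$

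Then $\nabla u_j(x_0)$ is the j-th unit vector. For $u=u_j$, direct estimation of the coefficients gives

$$\|u\|+\|\nabla u\|\lesssim N^{-1},\qquad\|\nabla u\|_\infty+\|\nabla^2u\|\lesssim1,\qquad\|\nabla^2u\|_\infty\lesssim N. \tag{9}$$

The field $B=\nabla\log f_0$ is bounded in $C^{s-1}$. A smooth Fourier cut-off gives a real field $B_N$ of degree at most N with

$$\|B-B_N\|_\infty\lesssim N^{1-s},\qquad\|B-B_N\|_{C^r}\lesssim N^{1-s+r}.$$

Write $-L_0u=g+a$, where

$$g=-\Delta u-B_N\cdot\nabla u,\qquad a=(B_N-B)\cdot\nabla u.$$

The function g has degree at most 2N and ‖g‖ ≲ 1. By (9), $\|a\|\lesssim N^{-s}$ and $\|a\|_\infty\lesssim N^{1-s}$. Also

$$\|a(\cdot+y)-a\|\lesssim N^{r-s}|y|^r+N^{1-s}\min\{|y|,N^{-1}\}\lesssim N^{-s}(N|y|)^r.$$

Interpolation and Lemma 2(iv) now give, for M ≥ N,

$$\|a\|_{L^p}\lesssim N^{\gamma-s},\qquad\Omega_M(a)\lesssim N^{-2s}(N/M)^{2r},\qquad\Omega_M(g)\lesssim(N/M)^{2r}. \tag{10}$$

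*Step 2 of the proof of Theorem 1: Transfer from $f_0$ to f.*

Since f may be rough, $L_fu$ need not be a function. We use difference quotients instead and put

$$d=\tau^{-1}(u-P_\tau u)-g,\qquad d_0=\tau^{-1}(u-P^0_\tau u)-g.$$

We have $d_0-a=\tau^{-1}\int_0^\tau(P_t^0-1)(g+a)\,dt$. Since $(1-P_t^0)^2\le1-P^0_t$, Lemma 2(i), (10) and (8) yield $\|d_0-a\|\lesssim\varepsilon$.

Let t ≤ 1/2. By self-adjointness, $\langle P_td,d\rangle_f$ is a linear combination of boundedly many terms $\langle P_{t'}v,v'\rangle_f$. Here $v,v'\in\{u,g\}$, t′ ≤ 1, and the coefficients are $O(\tau^{-2})$. Therefore (7) and (8) imply

$$\big|\langle P_td,d\rangle_f-\langle P^0_td_0,d_0\rangle_{f_0}\big|\lesssim\varepsilon^2 .$$

Take t = 0 and $t=M^{-2}$, and apply Lemma 2(i) to both specimens. This gives

$$\|d\|\lesssim N^{-s},\qquad\Omega_M(d)\lesssim\Omega_M(d_0)+\varepsilon^2\lesssim N^{-2s}(N/M)^{2r}+\varepsilon^2\qquad(M\ge N).$$

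Let $M^*$ be the smallest dyadic M ≥ N with $N^{-s}(N/M)^r\le\varepsilon$. A polynomial v of degree at most 2M satisfies $\|v\|_\infty\lesssim M\|v\|$, and hence $\|v\|_{L^p}\lesssim M^\gamma\|v\|$. Apply this to $\Pi_Nd$ and to the blocks $(\Pi_{2M}-\Pi_M)d$ with $N\le M<M^*$. Since γ < r, the resulting series is geometric, and

$$\|\Pi_{M^*}d\|_{L^p}\lesssim N^{\gamma-s},\qquad\|d-\Pi_{M^*}d\|\lesssim\varepsilon. \tag{11}$$

*Step 3 of the proof of Theorem 1: An equation for $\rho=f/f_0$.*

Let $\tilde u=\tau^{-1}\int_0^\tau P_tu\,dt$, so that $-L_f\tilde u=g+d$. For x > 0 we have $\big(1-(1-e^{-x})/x\big)^2\le2x/(1+x)$. The spectral theorem and Lemma 2(ii) therefore give

$$\mathcal E_f(u-\tilde u,u-\tilde u)\le2\int\frac{\theta^2}{\tau^{-1}+\theta}\,\mu_u(d\theta)\le2\Lambda\,\Omega_{\tau^{-1/2}}(f\nabla u).$$

Because $f\in\mathcal H$, translation by y changes $f\nabla u$ by $O(|y|^{s_0})$ in L². By Lemma 2(iv) and (8), the field $\Psi=f\nabla(u-\tilde u)$ satisfies ‖Ψ‖ ≲ ε.

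Now $-\operatorname{div}(f\nabla\tilde u)=f(g+d)$. As $f_0\nabla u$ is continuously differentiable, we also have

$$\operatorname{div}(f\nabla u)=f_0\nabla u\cdot\nabla\rho-f(g+a)$$

in the sense of distributions. Adding the two identities gives

$$f_0\nabla u\cdot\nabla\rho=f(a-d)+\operatorname{div}\Psi. \tag{12}$$

*Step 4 of the proof of Theorem 1: The local oscillation of ρ.*

Let D be the disc of radius c/N about $x_0$. By (9), for small c the matrix with rows $f_0\nabla u_1$ and $f_0\nabla u_2$ is invertible on D. Its inverse is bounded and has gradient O(N). Solve the two equations (12) for ∇ρ and use (10) and (11). On D we obtain

$$\nabla\rho=\Phi+\Psi_0+\operatorname{div}\Psi_1,\qquad\|\Phi\|_{L^p}\lesssim N^{\gamma-s},\quad\|\Psi_0\|\lesssim N\varepsilon,\quad\|\Psi_1\|\lesssim\varepsilon.$$

Let $\rho_\eta$ be a mollification of ρ at scale η. Note that Nη → 0, since $s>s_0$. On the disc of half the radius, the last two terms contribute $O(\varepsilon\eta^{-2})=O(N^{-s})$ to $\nabla\rho_\eta$, uniformly.

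Since p > 2 and 1−2/p = γ, Morrey's inequality bounds the oscillation of $\rho_\eta$ on this disc by

$$C\big(N^{-\gamma}\|\Phi\|_{L^p}+N^{-s}\big)\lesssim N^{-s}.$$

Moreover $\|\rho-\rho_\eta\|_\infty\lesssim\eta^{s_0}=N^{-s}$. The point $x_0$ was arbitrary, so chaining discs gives

$$|\rho(x)-\rho(y)|\lesssim N^{-s}(1+N|x-y|)\qquad\text{for all }x,y. \tag{13}$$

*Step 5 of the proof of Theorem 1: Conclusion.*

Let J ≥ 0 be a Jackson kernel of degree at most N. Thus ∫J = 1, ‖J‖ ≲ N and $\int|y|J(y)\,dy\lesssim1/N$. Inequality (7) with t = 0, u = J(x−·) and v = 1 gives

$$\Big|\int J(x-y)\big(\rho(y)-1\big)f_0(y)\,dy\Big|\lesssim N^{1-q}\le N^{-s}.$$

By (13), replacing ρ(y) by ρ(x) changes the integral by $O(N^{-s})$. Since $f_0\ge\Lambda^{-1}$, it follows that $\|\rho-1\|_\infty\lesssim N^{-s}\asymp h_T^s$. □

**Proof of Theorem 2**

Let $f\in\mathcal S$ be any specimen that is T-close to $f_0$, and put $d=f-f_0$. We bound ‖d‖. By Lemma 2(iii) and (C2), for dyadic N,

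$$\|d-\Pi_Nd\|^2\le2\Omega_N(f)+2\Omega_N(f_0)\lesssim\Omega_N(f_0)+N^{-2}+\omega_NN^3T^{-1/2}. \tag{14}$$

If $\|f_0\|_{H^s}\le R$ with s ≤ 1, then $\Omega_N(f_0)\le R^2N^{-2s}$. If $\|f_0\|_{H^s}\le R$ with s > 1, then Lemma 4 and (C2) give

$$\|d\|^2\lesssim T^{-1/2}+\|d\|_{H^{-s}}. \tag{15}$$

(i) and (ii). Take N from Lemma 3. Inequality (7) with t = 0, $u=\Pi_Nd$ and v = 1 shows that $\|\Pi_Nd\|\le N^{-q}$. With q = 1, (14) proves (i), and also (ii) for s ≤ 1. The bound in (i) tends to zero by dominated convergence.

For s > 1 take q ≥ 2s. Then (15) gives $\|d\|^2\lesssim N^{-2s}+N^{-s}\|d\|$, and so $\|d\|\lesssim N^{-s}$.

(iii) This follows from Lemma 5 and (C3).

(iv) Choose a dyadic $N\asymp T^{1/(2s+2\beta+2)}$. By (C4), $\|\Pi_Md\|\lesssim M^{\beta+1}T^{-1/2}$ for all dyadic M. In particular $\|\Pi_Nd\|\lesssim N^{-s}$.

Let s ≤ 1 and β ≥ 3. The last term of (14) has order $N^{-2s}\cdot\omega_NN^{s+2-\beta}$. The exponent s+2−β is negative unless s = 1 and β = 3. In that case $N\asymp T^{1/10}$ and $\omega_N$ is bounded. So the term is always $O(N^{-2s})$, as required.

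For s > 1, a dyadic decomposition gives

$$\|d\|_{H^{-s}}^2\lesssim T^{-1}\sum_{M\le N}M^{2(\beta+1-s)}+N^{-2s}\|d\|^2.$$

Insert this into (15) and absorb the term $N^{-s}\|d\|$. We obtain

$$\|d\|^2\lesssim T^{-1/2}\Big(\sum_{M\le N}M^{2(\beta+1-s)}\Big)^{1/2}+N^{-2s}.$$

Evaluating the dyadic sum yields the three cases. □

**Proof of Theorem 3**

(i) We may take $K^*$ to be a positive integer. Let $N=\lceil C_1/h_T\rceil$, with $C_1$ chosen below, and

$$f_\pm(x)=1\pm cN^{-s}\cos(Nx_1).$$

For small c these specimens have the required norms and distance. For s > 1 their $s_0$-Hölder seminorms tend to zero.

We reveal which molecule emitted each photon. Since n is fixed, it then suffices to treat one molecule.

*Independent blocks.* Condition on the emission times. For each gap of length $t\ge t_0$ between successive photons, toss a fair coin. On heads draw the next position afresh from $f_\pm$, and on tails move by $Q_t$. By Lemma 6 this reproduces the correct transition law.

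Reveal the coins too. Times and coins have the same law under both specimens, and the heads cut the photons into conditionally independent blocks. With probability tending to one, the following three statements hold.

- There are at most 2bT photons.
- Every block has at most $C_2\log T$ photons. Indeed, successive gaps are cuts independently with probability $e^{-bt_0}/2$.
- No time interval of length one contains more than $N/(2K^*)$ photons. With $m=\lfloor N/(2K^*)\rfloor$, the probability of failure is at most $T(2b)^m/m!$. This tends to zero if $C_1$ is large.

We condition on times and coins with these properties.

*One block.* Consider a block of r photons, with emission positions $X_1,\dots,X_r$ and transition operators $A_1,\dots,A_{r-1}$. The density of its recorded positions is a trigonometric polynomial with at most $(2K^*+1)^{2r}$ terms. Up to factors of modulus at most one, which are the same for both specimens, its coefficients are

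$$c_\pm=\mathbb E_\pm\prod_{i=1}^re_{k_i}(X_i)=\int f_\pm\,e_{k_1}A_1e_{k_2}\cdots A_{r-1}e_{k_r},\qquad|k_i|\le K^*.$$

Let $\kappa_i$ be the first coordinate of $k_i+\dots+k_r$, and put $\kappa_{r+1}=0$. Both chains are invariant under translation by (2π/N, 0), so $c_\pm=0$ unless N divides $\kappa_1$. Translation by (π/N, 0) exchanges the two chains, so $c_+=c_-$ if $\kappa_1=0$. Hence $c_+\ne c_-$ forces $|\kappa_1|\ge N$.

In that case let $i_1$ be the last index with $|\kappa_i|>3N/4$, and let $i_2$ be the first later index with $|\kappa_i|<N/4$. Then $i_2-i_1>N/(2K^*)$. The photons $i_1,\dots,i_2-1$ therefore span a time of at least one.

For $i_1<i<i_2$, the operator $A_{i-1}$ acts on the subspace

$$\{u:\ u(x_1+2\pi/N,x_2)=e^{2\pi\sqrt{-1}\,\kappa_i/N}u(x)\}.$$

This subspace is invariant under $P_t$ and contains only frequencies of modulus at least N/4. On it we have $\mathcal E_{f_\pm}(u,u)\ge N^2(4\Lambda)^{-2}\|u\|_{f_\pm}^2$ and $Q_t=2P_t$. All other factors in $c_\pm$ are contractions of $L^2(f_\pm)$. Consequently

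$$|c_\pm|\le2^r\exp\big(-N^2/(4\Lambda)^2\big).$$

Summing over coefficients and blocks bounds the conditional total variation distance by $T^C\exp(-N^2/(4\Lambda)^2)$. This tends to zero because $N^2/\log T\to\infty$.

(ii) Put $a_0=\min\{1/2,\,1-\Lambda^{-1/2}\}$. For $0<a\le a_0$ let

$$F(y)=1+a\cos y,\qquad f_N(x)=F(Nx_1)F(Nx_2),\qquad\kappa=\sqrt{1-a^2}.$$

Then $f_N\in\mathcal S$ and $\|f_N-1\|\ge a$. The mean of 1/F is 1/κ.

Under $f_N$ the two coordinates of a molecule are independent. Let X be one of them, lifted to ℝ, and put $H(x)=\kappa\int_0^xF(Ny)^{-1}dy$. Then H(x)−x = O(1/N), and $H(X_t)$ is a martingale with bracket

$$2\kappa^2\int_0^tF(NX_{t'})^{-2}\,dt'.$$

Modulo 2π, the process NX is the diffusion with invariant density F, run at speed N². By the ergodic theorem the bracket converges in probability to 2κt as N → ∞. It is also bounded by Ct. The exponential martingales therefore show that the finite-dimensional distributions of the molecule converge to those of a stationary Brownian motion on $\mathbb T$ with generator κΔ.

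Let $\mathbb Q_\kappa$ be the law of the recording of n such Brownian molecules. Condition on the emission times and the emitting molecules. The density of the recorded positions is then a mixture of translates of a product of copies of ψ. Translation is continuous in L¹ and $\mathbb T$ is compact. Hence weak convergence of the mixing laws implies convergence in L¹. By dominated convergence, for fixed T,

$$\mathrm{TV}(\mathbb P_{f_N},\mathbb Q_\kappa)\to0\qquad(N\to\infty).$$

To compare $\mathbb Q_\kappa$ with $\mathbb Q_1=\mathbb P_1$, reveal the initial position of each molecule and its lifted increments up to each of its emissions. Each increment contributes $\kappa-1-\log\kappa\le(1-\kappa)^2\le a^4$ to the Kullback–Leibler divergence. Pinsker's inequality gives

$$\mathrm{TV}(\mathbb Q_\kappa,\mathbb P_1)\le a^2\sqrt{nbT/2}.$$

Now take $a=cT^{-1/4}$ with c small, and then N large.

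(iii) Use $f_N$ with $a=a_0$. The total variation distance between the two Poisson processes is at most $nbT\|f_N*\psi-1\|_{L^1}$. This tends to zero as N → ∞ by the Riemann–Lebesgue lemma. □

**Proof of Corollary 1**

With probability at least 1−2α both confidence sets contain their specimens. On this event, (i) follows from Theorem 1, and the test in (ii) does not reject if $f_0=f_1$. If the two sets intersect on this event, then $f_1$ is T-close to $f_0$. The proof of Theorem 2 then gives $\|f_1-f_0\|\le CT^{-1/4}$. □

### 5.2 Proofs of the auxiliary results

**Proof of Lemma 1**

By Poincaré's inequality on $\mathbb T$, the operator $-L_f$ has spectral gap at least $\Lambda^{-2}$. So does the generator of n independent molecules. By the Markov property, functions of the photons in two time intervals at distance t have correlation at most $e^{-t/\Lambda^2}$. Consequently, if $A_j$ is the time shift by j of a function $A_0$ of the photons in [0, l+1), then

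$$\operatorname{Var}\Big(\sum_{0\le j<m}A_j\Big)\lesssim m(l+1)\,\mathbb E|A_0|^2. \tag{16}$$

The photon times form a Poisson process of rate nb. We show that, for z ≥ 1, each of (C1)–(C4) fails with probability $O(z^{-2})$.

*(C1).* Let ν be the number of photons in [0,2). A coefficient of degree m in (5) has modulus at most $2^\nu(B_0/\delta)^m$. By (16) and Chebyshev's inequality, the corresponding condition fails with probability $\lesssim z^{-2}(\delta/B_0)^{2m}$. For given m and δ there are at most $8^m/\delta$ conditions. Since $B_0\ge4$, the sum over m and δ converges.

*(C2) and (C3).* Split the double sum in $\hat G_\lambda$ according to the unit intervals [j, j+1) and [j+l, j+l+1) that contain the two photons. Call the pieces $A_{j,l}$. The functions $W_k$ with |k| ≤ K are bounded. The moment formulas for the Poisson process thus give

$$\mathbb E|A_{0,l}|^2\lesssim\lambda^{-1}\quad(l\le1),\qquad\mathbb E|A_{0,l}|^2\lesssim e^{-2\lambda(l-1)}\quad(l\ge2).$$

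Apply (16) for each l and sum the standard deviations. The first term of $\hat G_\lambda$ then has variance O(1/(λT)). With $m_k=\int fe_k$, its mean is

$$\int_0^T(1-t/T)\,e^{-\lambda t}\big(\langle P_te_k,e_{k'}\rangle_f+(n-1)m_km_{-k'}\big)\,dt.$$

This differs from $G_\lambda(k,k';f)+(n-1)m_km_{-k'}/\lambda$ by at most $n/(\lambda^2T)$. Also $\mathbb E|\hat m_k-m_k|^2\lesssim1/T$ by (16). Hence

$$\mathbb E|\hat G_\lambda-G_\lambda|^2\lesssim\frac1{\lambda T},\qquad\mathbb E|\hat E_N-E_N(f)|^2\lesssim\frac{N^6}T.$$

The dyadic sum $\sum_N\omega_N^{-2}$ is bounded uniformly in T, so Chebyshev's inequality gives the claim.

*(C4).* Let $x_i$ be the emission position of photon i, and let ν now denote the total number of photons. Write

$$nbT(\hat f_N-\Pi_Nf)=\sum_i\xi_i+U_N,\qquad\xi_i=\sum_{|k|\le N}\big(W_{-k}(Y_i)-e_{-k}(x_i)\big)e_k.$$

The coefficients of $U_N$ are the centered sums $\sum_ie_{-k}(x_i)-nbTm_{-k}$. The argument for (16) applies to them too and gives $\mathbb E\|U_N\|^2\lesssim TN^2$. So $U_N$ contributes a failure probability $\lesssim z^{-2}\sum_NN^{-2\beta}$.

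Given the emission times and positions, the $\xi_i$ are independent and centered. They satisfy $\|\xi_i\|^2\lesssim N^{2\beta+2}$. Since ψ is bounded, $\mathbb E|\langle\xi_i,u\rangle|^2\lesssim N^{2\beta}\|u\|^2$ for every u. Thus

$$\Big\|\sum_i\xi_i\Big\|^2\le C\nu N^{2\beta+2}+V_N,\qquad V_N=\sum_{i\ne j}\langle\xi_i,\xi_j\rangle,\qquad\mathbb EV_N^2\lesssim T^2N^{4\beta+2}.$$

The event $\nu>cz^2T$ does not depend on N and has probability $O(z^{-2})$. The events $V_N>cz^2TN^{2\beta+2}$ have total probability $\lesssim z^{-4}\sum_NN^{-2}$. □

**Proof of Lemma 2**

(i) For x ≥ 0, the functions $1-e^{-x}$, x/(1+x) and min{x,1} are comparable. By the spectral theorem,

$$\int\frac{t\theta}{1+t\theta}\,\mu_u(d\theta)=\inf_{v\in H^1}\big\{\|u-v\|_f^2+t\,\mathcal E_f(v,v)\big\}.$$

The infimum changes by a factor of at most Λ when f is replaced by 1. For f = 1 it is comparable to $\Omega_N(u)$.

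(ii) The quadratic part of (6) is within a factor Λ of $N^2\|v\|^2+\|\nabla v\|^2$, which proves the bounds. For $\ell=-\operatorname{div}(f\nabla u)$ we have $\langle\ell,v\rangle=\mathcal E_f(u,v)$, and the spectral theorem gives the stated value.

Since $|w_j|=|\nabla w_j|=1$, the measure $\mu_{w_j}$ has mass one and mean one. The identity

$$\frac{\theta^2}{N^2+\theta}=\theta-N^2+\frac{N^4}{N^2+\theta}$$

now yields (4).

(iii) Let $k^{(j)}$ be the j-th unit vector. Then

$$\sum_j\|\operatorname{div}(d\nabla w_j)\|_{*,N}^2=\sum_ka(k)|\mathcal Fd(k)|^2,\qquad a(k)=\sum_{j=1}^2\frac{(k_j+1)^2}{N^2+|k+k^{(j)}|^2}.$$

As d is real, we may replace a(k) by $\tilde a(k)=(a(k)+a(-k))/2$. With $y=1+|k|^2$ we have $|k\pm k^{(j)}|^2\le2y$, and therefore

$$\tfrac13\min\{y/N^2,1\}\le\frac y{N^2+2y}\le\tilde a(k)\le4\min\{y/N^2,1\}.$$

This proves the first claim. The second follows from (ii), with d = f and $\|f\|^2\le\Lambda$.

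(iv) Average $\|u(\cdot+y)-u\|^2$ over $y\sim\mathcal N(0,N^{-2}I)$. The result is $2\sum_k(1-e^{-|k|^2/(2N^2)})|\mathcal Fu(k)|^2$, which is comparable to $\Omega_N(u)$. □

**Proof of Lemma 3**

Fix δ and t as in (5). For one molecule X, let $A\in\mathbb C^8$ have the components

$$A_{l,k}=\delta^{-1}\int_{I_l}e_k(X_{t'})\,dt'.$$

They have modulus at most one. Given its path, the photons of a molecule form a Poisson process. Its generating functional gives

$$\mathbb E_fZ(\zeta)=\varphi_f(\zeta)^n,\qquad\varphi_f(\zeta)=\mathbb E_fe^{\zeta\cdot A}.$$

Write $\varphi_f^n-\varphi_{f_0}^n=(\varphi_f-\varphi_{f_0})\chi$, where $\chi=\sum_{j=0}^{n-1}\varphi_f^j\varphi_{f_0}^{n-1-j}$. On the polydisc of radius 1/(32n), each summand is within $e^{1/4}-1<1/2$ of 1. By Cauchy's estimate, the coefficients of degree m of 1/χ are at most $2(32n)^m$ in modulus.

By (C1), the coefficients of $\varphi_f^n-\varphi_{f_0}^n$ of degree up to m are at most $4z(B_0/\delta)^{2m}T^{-1/2}$. Multiplying the two series gives

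$$|\mathbb E_fA^p-\mathbb E_{f_0}A^p|\le(Cm/\delta^2)^mT^{-1/2},\qquad m=|p|\ge1. \tag{17}$$

For either specimen and every k,

$$\mathbb E|e_k(X_{t'})-e_k(X_0)|^2=2\langle(1-P_{t'})e_k,e_k\rangle_f\le2t'|k|^2. \tag{18}$$

Let |k|, |k′| ≤ 2N. Write k and −k′ as sums of unit vectors, using at most 6N of them in total. This defines a multi-index p for which, by (18),

$$\mathbb E|A^p-e_{-k'}(X_0)e_k(X_t)|\lesssim N\sqrt\delta.$$

By (18) again, rounding an arbitrary t ∈ [0,1] to the grid costs $O(N\sqrt\delta)$. Combine these bounds with (17), and sum over k and k′ using the Cauchy–Schwarz inequality. The left side of (7) is then at most

$$CN^2\Big(N\sqrt\delta+(CN/\delta^2)^{6N}T^{-1/2}\Big)\|u\|\,\|v\|.$$

Take $\delta=N^{-2q-8}$. The factor in front of ‖u‖‖v‖ is at most $CN^{-q-1}+\exp(C_qN\log N)T^{-1/2}$. Let N be the largest dyadic number below $c_q/h_T$. If $c_q$ is small, the second term is at most $T^{-1/4}$, and (7) follows for large T. □

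**Proof of Lemma 4**

We use two standard facts (Runst and Sickel (1996), Chapters 4 and 5). First, $\|uv\|_{H^r}\lesssim\|u\|_{H^\sigma}\|v\|_{H^r}$ for σ > 1 and 0 ≤ r ≤ σ. Second, $\log f_0$ is bounded in $H^s$ in terms of s, R and Λ. Thus $B=\nabla\log f_0$ is bounded in $H^{s-1}$.

By Lemma 2(ii),

$$E_N(f)=\sum_{j=1}^2\sup_{v}\int f\,q_j(v),\qquad q_j(v)=2\operatorname{Re}\nabla w_j\cdot\nabla\bar v-N^2|v|^2-|\nabla v|^2.$$

For $f=f_0$ the maximizer $v_j$ is the unique solution of

$$(N^2-\Delta)v=w_j-B\cdot\nabla w_j+B\cdot\nabla v. \tag{19}$$

Put σ = max{s−1, (s+1)/2}, so that 1 < σ < s and s−σ ≤ 1. The map $v\mapsto B\cdot\nabla v$ is bounded from $H^{\sigma+1}$ to $H^{s-1}$. If $(N^2-\Delta)v=g$, comparison of Fourier coefficients gives

$$\|v\|_{H^{\sigma+1}}+N\|v\|_{H^\sigma}\le2N^{\sigma-s}\|g\|_{H^{s-1}},\qquad\|v\|_{H^{s+1}}\le\|g\|_{H^{s-1}}.$$

For large N, equation (19) is therefore solved by contraction in $H^{\sigma+1}$, and its right side stays bounded in $H^{s-1}$. Since $H^\sigma\subset L^\infty$, we can fix a dyadic $N=N_0$ with

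$$|\nabla v_j|^2+N^2|v_j|^2\le\tfrac1{24}\quad\text{everywhere},\qquad\|q_j(v_j)\|_{H^s}\lesssim1. \tag{20}$$

Put $d=f-f_0$, and write $v=v_j+\phi$ in the supremum for f. The term linear in φ is $2\operatorname{Re}\langle\ell_j,\phi\rangle$. It vanishes for $f=f_0$, so

$$\langle\ell_j,\phi\rangle=\int d\,\nabla w_j\cdot\nabla\bar\phi-\int d\,\big(\nabla v_j\cdot\nabla\bar\phi+N^2v_j\bar\phi\big).$$

By (20), the second integral defines a functional whose squared norm $\|\cdot\|_{*,N}^2$ is at most $\|d\|^2/24$. Lemma 2(ii) and (iii) now give

$$\begin{aligned}E_N(f)-E_N(f_0)-\sum_j\int d\,q_j(v_j)&\ge\frac1\Lambda\sum_j\|\ell_j\|_{*,N}^2\\&\ge\frac1\Lambda\Big(\frac{\Omega_N(d)}6-\frac{\|d\|^2}{12}\Big)\\&\ge\frac1\Lambda\Big(\frac{\|d\|^2}{12}-\frac{\|\Pi_Nd\|^2}6\Big).\end{aligned}$$

By (20), $|\int d\,q_j(v_j)|\lesssim\|d\|_{H^{-s}}$. Since N is fixed and ‖d‖ ≤ Λ, also $\|\Pi_Nd\|^2\lesssim\|d\|_{H^{-s}}$. The claim follows. □

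**Proof of Lemma 5**

Let $V=\log f_0$. It has degree at most K−1 and |V| ≤ log Λ, so its coefficients and its gradient are bounded. The functions

$$g_j=(1-L_0)w_j=(2-i\partial_jV)w_j$$

have degree at most K. Hence

$$J(f)=\sum_j\langle(1-L_f)^{-1}g_j,g_j\rangle_f=\sum_j\sup_v\big\{2\operatorname{Re}\langle g_j,v\rangle_f-\|v\|_f^2-\mathcal E_f(v,v)\big\}$$

is a linear combination of the $G_1(k,k';f)$ with |k|, |k′| ≤ K, and the coefficients are bounded.

At $v=w_j$ the expression in braces equals 2 for every f. Put $v=w_j+\phi$ and $\rho=f/f_0$. The term linear in φ is $2\operatorname{Re}\langle\ell_j,\phi\rangle$, where

$$\langle\ell_j,\phi\rangle=-\langle L_0w_j,\phi\rangle_f-\mathcal E_f(w_j,\phi)=-i\int\rho\,\partial_j(f_0w_j\bar\phi).$$

This vanishes for $f=f_0$, so $J(f_0)=4$. Multiplication by $(f_0w_j)^{-1}$ is bounded on $H^1$. Lemma 2(ii) therefore gives

$$J(f)-J(f_0)\gtrsim\sum_j\|\partial_j\rho\|_{H^{-1}}^2\ge\tfrac12\big\|\rho-\textstyle\int\rho\big\|^2.$$

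Since $\int\rho f_0=1$, we have $|1-\int\rho|\le\Lambda\|\rho-\int\rho\|$. Thus $\|f-f_0\|\le\Lambda\|\rho-1\|\lesssim\|\rho-\int\rho\|$. □

**Proof of Lemma 6**

Nash's inequality on $\mathbb T$ and the bounds on f give

$$\|u\|_f^4\le C\big(\mathcal E_f(u,u)+\|u\|_f^2\big)\|u\|_{L^1(f)}^2,$$

with C depending only on Λ. By Theorem 2.1 of Carlen et al. (1987), such an inequality implies $\|P_t\|_{L^1(f)\to L^\infty}\le C'e^t/t$, where C′ depends only on C. Hence $P_{1/2}$ is bounded from $L^1(f)$ to $L^2(f)$ and from $L^2(f)$ to $L^\infty$.

For t ≥ 1, write $P_t=P_{1/2}P_{t-1}P_{1/2}$ and use the spectral gap $\Lambda^{-2}$ in the middle factor. The kernel of $P_t$ with respect to f(y)dy then differs from 1 by at most $C''e^{-t/\Lambda^2}$. For t ≥ $t_0$ it is therefore at least 1/2, so $Q_t$ is positive. It preserves constants and the density f. □
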